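\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\AND}{\mathbin{\mathrm{AND}}}
\newcommand{\OPT}{\mathbin{\mathrm{OPT}}}
\newcommand{\UNION}{\mathbin{\mathrm{UNION}}}
\newcommand{\FILTER}{\mathbin{\mathrm{FILTER}}}
\newcommand{\bound}{\operatorname{bound}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\lean}{\operatorname{lean}}
\newcommand{\sem}[2]{[\![#1]\!]_{#2}}
\newcommand{\LE}{\textsc{LeanEval}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}_{\parallel}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}

\begin{document}

\title{Leanness and the Data Complexity of SPARQL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Logically equivalent RDF datasets can give different answers to a SPARQL
pattern. P\'erez, Arenas and Gutierrez avoid this by assuming that datasets
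are lean. We ask what the assumption costs: for a fixed pattern, how hard is
it to decide whether a mapping without blank nodes is an answer over the lean
version of an arbitrary dataset? We settle this for every pattern with no
variable in predicate position. The complexity is determined by how often an
answer can appear or disappear while redundant blank nodes are removed. If
this never happens, the problem is in LOGSPACE, and the pattern behaves on
such mappings as a Boolean combination of FILTER-free well-designed patterns
and built-in conditions. If it happens a bounded number of times, the problem
is complete for a level of the Boolean or the bounded query hierarchy over NP.
Otherwise it is complete, under non-uniform reductions, for a class given by
the growth rate of that number. Three triple patterns suffice for
NP-completeness and four for $\Theta_2^p$-completeness. With variables in
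predicate position there is no such gap: unless PTIME${}={}$NP, some pattern
is NP-intermediate.
\end{abstract}

\section{Introduction}

Blank nodes in RDF are existential variables. Two datasets therefore carry the
same information when each can be mapped into the other by substituting terms
for blank nodes. Every dataset $D$ is equivalent in this sense to a
\emph{lean} dataset $\lean(D)$, one without redundancy, which is unique up to
the names of its blank nodes~\cite{GHM04}. SPARQL, however, matches a blank
node like any other term, and so it can tell equivalent datasets apart.

In their formalization of SPARQL, P\'erez, Arenas and Gutierrez~\cite{PAG06}
resolve this conflict by assuming that all datasets are lean. They go on to
show that every fixed graph pattern can be evaluated in LOGSPACE. Published
data need not be lean~\cite{HAMP14}, and the union of two lean datasets need
not be lean either. There is only one way to extend their semantics to such
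data so that equivalent datasets get the same answers, which is to evaluate
the pattern over $\lean(D)$.

Computing $\lean(D)$ is NP-hard, but that does not settle the cost of a query.
A fixed pattern asks for very little about $\lean(D)$, and one might hope to
obtain it by rewriting the pattern or by removing only part of the redundancy.
This leads to our question: \emph{for each fixed pattern, what is the
complexity of evaluating it over the lean version of a given dataset?} To our
knowledge it has not been asked before.

\paragraph{Contributions}
We work with the language of~\cite{PAG06} and test \emph{ground} mappings,
those whose values are not blank nodes. Except in the last item, patterns have
\emph{constant predicates}: no variable occurs in predicate position.

\begin{itemize}
\item We classify all such patterns by one invariant, the number of times that
an answer can be gained or lost along a sequence of retractions. A finite
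value $k\geq1$ gives completeness for the $k$-th level of the Boolean
hierarchy, for its complement, or for $k$ parallel NP queries, and we say
which. An unbounded value gives completeness, under non-uniform reductions,
for the corresponding number of parallel queries.

\item In particular, there is no cheap substitute for leanness. Either
redundancy never affects the ground answers of a pattern, or its evaluation
over the lean version is NP-hard or coNP-hard.

\item We show that every finite level occurs, and we determine the possible
growth rates up to a polynomial change of scale and an additive~$1$. With OPT
as the only operator, three triple patterns give NP-complete data complexity
and four give $\Theta_2^p$-complete data complexity.

\item We prove that the patterns unaffected by redundancy are exactly, on
ground mappings, the Boolean combinations of FILTER-free well-designed
patterns and built-in conditions. Thus the class introduced in~\cite{PAG06} to
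reconcile two evaluation strategies also marks the limit of tractability here,
unless PTIME${}={}$NP.

\item We show that the hypothesis on predicates is needed. Unless
PTIME${}={}$NP, some pattern with a variable predicate has an NP-intermediate
evaluation problem.
\end{itemize}

\subsection{Related Work}

\paragraph{Works on lean datasets and cores.}
Lean datasets are the RDF form of cores. Recognizing cores is
coNP-complete~\cite{HN92}, and deciding whether one structure is the core of
another is DP-complete~\cite{FKP05}. Gutierrez et al.~\cite{GHM04} develop the
RDF versions of these notions. Hogan et al.~\cite{HAMP14} discuss how SPARQL
distinguishes equivalent datasets. Pichler et al.~\cite{PPSW13} study the
complexity of shrinking a dataset in the presence of rules, constraints and
queries. These works concern finding or recognizing a reduced dataset, and do
not classify the queries that one may ask about it.

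\paragraph{Works on queries with negation.}
The closest work is by Ellmauthaler et al.~\cite{EKM22}. They use core models
of existential rules as the semantics for conjunctive queries with negated
atoms, and give sufficient conditions under which the core need not be built.
We have no rules, but we allow nested negation, and obtain a necessary and
sufficient condition together with the complexity of the remaining cases.
Hernich~\cite{Her11} uses cores to compute a different, certain-answer
semantics. For SPARQL, the results of~\cite{PAG09,SML10} on well-designed
patterns and on the nesting of OPT are about combined complexity. Here the
pattern is always fixed.

\paragraph{Works on the techniques used.}
Counting changes of value along a chain is the mind-change method from the
theory of bounded queries~\cite{KSW87,Wag90,Bei91}, and colorability gadgets
are a familiar source of hardness for cores~\cite{HN92,FKP05}. Our main new
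step is a construction that makes the removal of redundancy stop at a
prescribed point of an \emph{arbitrary} chain of retractions. The
characterization by well-designed patterns rests on a theorem of
Rossman~\cite{Ros08}. The intermediate pattern uses Ladner's
method~\cite{Lad75}, in the manner of the non-dichotomy results
of~\cite{BG08,CTW08}.

\paragraph{Organization of the paper}
Section~\ref{sec:def} defines the problem and the invariant.
Section~\ref{sec:cx} gives the classification. Section~\ref{sec:wd} relates it
to the syntax of patterns, and Section~\ref{sec:con} concludes. The proofs are
in Appendix~\ref{app}.

\section{Syntax and Lean Semantics of Graph Patterns}\label{sec:def}

Let $I$, $B$ and $L$ be disjoint infinite sets of IRIs, blank nodes and
literals. Their elements are \emph{terms}, and those of $I\cup L$ are
\emph{ground}. A \emph{dataset} is a finite subset of
$(I\cup B)\times I\times(I\cup B\cup L)$, and $|D|$ is its number of triples.

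\subsection{Graph pattern expressions}

We recall the definitions of~\cite{PAG06}. A \emph{triple pattern} is a triple
of ground terms and variables whose middle component, the predicate, is an IRI
or a variable. \emph{Patterns} are built from triple patterns with the binary
operators AND, OPT and UNION, and with $(P\FILTER R)$. Here the \emph{built-in
condition} $R$ is a Boolean combination of atoms $\bound(?X)$, $?X={?Y}$ and
$?X=c$ with $c$ ground, and $\var(R)\subseteq\var(P)$.

A \emph{mapping} is a partial function from variables to terms, and
$\mu_\emptyset$ is the empty one. Two mappings are \emph{compatible} if they
agree wherever both are defined. For sets of mappings, $\Omega_1\bowtie
\Omega_2$ consists of the unions of compatible pairs, and
$\Omega_1\smallsetminus\Omega_2$ of the members of $\Omega_1$ compatible with
no member of $\Omega_2$. The \emph{answers} of a pattern over $D$ are given by
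\begin{align*}
\sem{t}{D}&=\{\mu\mid\dom(\mu)=\var(t),\ \mu(t)\in D\},\\
\sem{P_1\AND P_2}{D}&=\sem{P_1}{D}\bowtie\sem{P_2}{D},\\
\sem{P_1\UNION P_2}{D}&=\sem{P_1}{D}\cup\sem{P_2}{D},\\
\sem{P_1\OPT P_2}{D}&=(\sem{P_1}{D}\bowtie\sem{P_2}{D})\cup
                      (\sem{P_1}{D}\smallsetminus\sem{P_2}{D}),\\
\sem{P\FILTER R}{D}&=\{\mu\in\sem{P}{D}\mid\mu\models R\},
\end{align*}
where an equality involving an unbound variable is false.

A UNION-free pattern is \emph{well designed} if, for each occurrence of a
sub-pattern $(P_1\OPT P_2)$, every variable of $P_2$ that also appears outside
this occurrence appears in $P_1$. Appearances in built-in conditions count.

\subsection{Evaluation over the lean version}

A \emph{homomorphism} $h:D\to D'$ is a function on terms that fixes the ground
terms and satisfies $h(D)\subseteq D'$. Datasets are \emph{equivalent} if
there are homomorphisms in both directions. If $D'\subseteq D$ and $h$ moves
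only blank nodes that occur in $D$ but not in $D'$, then $h$ is a
\emph{retraction} and $D'$ is a \emph{retract} of $D$. A dataset is
\emph{lean} if it has no homomorphism to a proper subset. Every dataset $D$
has a lean retract $\lean(D)$, and equivalent lean datasets differ only by a
renaming of blank nodes~\cite{HN92,GHM04}. Hence, for each pattern $P$, the
following problem $\LE(P)$ is well defined.
\begin{center}
\begin{tabular}{lcl}
INPUT &:& A dataset $D$ and a ground mapping $\mu$.\\
QUESTION &:& Does $\mu$ belong to $\sem{P}{\lean(D)}$?
\end{tabular}
\end{center}

\begin{example}\label{ex:three}
Let $\mu=\{?X\to a\}$ for an IRI $a$, and let
\[
N_3=((?X,\text{name},\text{paul})\OPT((?Y,\text{name},\text{george})
\OPT(?Y,\text{knows},?X))).
\]
This is a small variation of a pattern discussed in~\cite{PAG06}. Take another
IRI $g$ and a blank node $B_1$, and put
\begin{align*}
D_1&=\{(a,\text{name},\text{paul}),\ (g,\text{name},\text{george}),\
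(g,\text{knows},g)\},\\
D_0&=D_1\cup\{(B_1,\text{name},\text{george})\}.
\end{align*}
Then $D_1=\lean(D_0)$. Over $D_1$ the only answer of the inner OPT sends $?X$
to $g$, so $\mu\in\sem{N_3}{D_1}$. Over $D_0$ the inner OPT also returns
$\{?Y\to B_1\}$, which is compatible with $\mu$, so $\mu\notin\sem{N_3}{D_0}$.
\end{example}

\subsection{Alternating chains}

When $P$ and a ground mapping $\mu$ are understood, the \emph{value} of a
dataset $D$ is $1$ if $\mu\in\sem{P}{D}$ and $0$ otherwise.

\begin{definition}
A \emph{chain} of length $k$ is a sequence $D_0\supseteq\cdots\supseteq D_k$
with retractions $r_i:D_{i-1}\to D_i$. An \emph{alternating chain} for $P$ is
a chain together with a ground mapping for which consecutive datasets have
different values. It is \emph{positive} if $D_0$ has value $1$, and
\emph{negative} otherwise.

We write $\alpha_P(n)$ for the greatest length of an alternating chain with
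$|D_0|\leq n$, and $\alpha_P^*=\sup_n\alpha_P(n)$. The pattern $P$ is
\emph{stable} if $\alpha_P^*=0$.
\end{definition}

The datasets of an alternating chain are distinct, so $\alpha_P(n)\leq n$.
Example~\ref{ex:three} is a negative chain of length $1$. One more triple
pattern allows linear growth.

\begin{example}\label{ex:four}
Let $a,b,c,d,w,x,y,z$ be distinct IRIs, $\mu=\{?X\to a\}$, and
\[
N_4=((?X,a,a)\OPT((?Y,b,?Z)\OPT((?Y,c,?X)\OPT(?X,d,?Z)))).
\]
Let $E_m$ consist of $(a,a,a)$, $(y,b,z)$, $(y,c,x)$, $(y,c,w)$, $(w,d,w)$
and, for $1\leq i\leq m$, the triples $(B_i,b,z)$, $(B_i,c,w)$,
$(B_i,c,B_i')$, where $B_i$ and $B_i'$ are blank.

Over $E_m$, every match of $(?Y,b,?Z)$ is extended by sending $?X$ to $x$ or
to some $B_i'$. Hence $E_m$ has value $1$. Now retract $B_m'$ to $w$. The only
answer of the innermost OPT with $?Y\to B_m$ then has $?Z\to w$. So the match
$\{?Y\to B_m,?Z\to z\}$ stays unextended and is compatible with $\mu$, and the
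value is $0$. Retracting $B_m$ to $y$ gives $E_{m-1}$. We obtain an
alternating chain of length $2m$ on $3m+5$ triples.
\end{example}

\section{Complexity of Lean Evaluation}\label{sec:cx}

A language is in $\BH_k$, the $k$-th level of the Boolean
hierarchy~\cite{Cai88}, if there are NP sets $L_1\supseteq\cdots\supseteq L_k$
such that it consists of the words lying in an odd number of them. Thus
$\BH_1=\mathrm{NP}$ and $\BH_2=\mathrm{DP}$. The class $\PNP[k]$ is polynomial
time with $k$ parallel (non-adaptive) queries to SAT. Allowing polynomially
many parallel queries gives $\Theta_2^p$~\cite{Wag90}. For a nondecreasing
function $f$, let $\mathcal{C}(f)$ be the class of languages decided in
polynomial time, with polynomial advice, by $f(p(n))$ parallel queries for
some polynomial $p$. Reductions are polynomial-time many-one unless we say
otherwise.

We begin with an upper bound for the whole language.

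\begin{theorem}\label{thm:upper}
For every pattern $P$, $\LE(P)$ is in $\Theta_2^p$. Given any
$k\geq\alpha_P(|D|)$, an instance $(D,\mu)$ can be decided with at most $k$
parallel queries.
\end{theorem}

Our main result is that, with constant predicates, the complexity of every
single pattern can be read from its alternating chains.

\begin{theorem}\label{thm:main}
Let $P$ be a pattern with constant predicates.
\begin{enumerate}
\item[(a)] If $P$ is stable, then $\LE(P)$ is in LOGSPACE.
\item[(b)] If $\alpha_P^*=k$ with $1\leq k<\infty$, then $\LE(P)$ is complete
\begin{itemize}
\item for $\BH_k$, if all alternating chains of length $k$ are negative;
\item for $\mathrm{co}\BH_k$, if all of them are positive;
\item for $\PNP[k]$, if both kinds occur.
\end{itemize}
\item[(c)] If $\alpha_P^*=\infty$, then $\LE(P)$ is complete for
$\mathcal{C}(\alpha_P)$ under polynomial-time reductions that take polynomial
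advice and make one query. It is also hard for every $\BH_k$ under ordinary
reductions.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gap}
If $P$ has constant predicates and is not stable, then $\LE(P)$ is NP-hard or
coNP-hard.
\end{corollary}

So a single dataset on which redundancy changes a ground answer is already a
proof of intractability. The classes in (b) are distinct unless the polynomial
hierarchy collapses~\cite{Kad88}. The next theorem shows that all of them
occur, and describes what can happen in (c). Call $f$ \emph{admissible} if it
is nondecreasing, $f(n)\leq n$, and $\{(1^k,1^n)\mid k\leq f(n)\}$ is in NP.
Every $\alpha_P$ is admissible, since a chain can be guessed and checked.

\begin{theorem}\label{thm:real}
\begin{enumerate}
\item[(a)] For each $k\geq1$, each of the three cases of
Theorem~\ref{thm:main}(b) is realized by a pattern with constant predicates.
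\item[(b)] For each admissible $f$ there are a pattern $P$ with constant
predicates and a polynomial $p$ such that $\alpha_P(n)\leq f(n)+1$ and
$f(n)\leq\alpha_P(p(n))$ for all $n$.
\end{enumerate}
\end{theorem}

For instance, there are patterns whose cost is of the order of $\log n$,
$\log\log n$ or $\log^*n$ parallel queries.

The lower bounds of Theorem~\ref{thm:main} store a hard instance in triples
whose predicates the pattern does not mention. A pattern with a variable
predicate can forbid such triples, and then the conclusion itself fails.

\begin{theorem}\label{thm:ladner}
If $\mathrm{PTIME}\neq\mathrm{NP}$, there is a pattern $P$, with a variable in
predicate position, such that $\LE(P)$ is in NP, is not in PTIME, and is not
NP-hard even under polynomial-time Turing reductions.
\end{theorem}

\begin{remark}
Apart from the LOGSPACE bound, the proofs of Theorems~\ref{thm:upper}
and~\ref{thm:main} use only three facts about the value of a dataset. It is
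computable in polynomial time, it is invariant under renaming blank nodes, and
it ignores predicates not mentioned in $P$. With values and chains redefined
accordingly, and PTIME in (a), the two theorems therefore also hold for
projections of patterns, for the depth-first semantics of~\cite{PAG06}, and
for mappings with blank nodes tested up to renaming.
\end{remark}

\section{On Nested Optionals and Well-Designed Patterns}\label{sec:wd}

We now ask where the different cases lie in the syntax.

\subsection{The effect of nesting}

The \emph{depth} of a pattern is the largest number of right operands of OPT
that contain one and the same occurrence of a triple pattern. For example,
$((t_1\OPT t_2)\OPT t_3)$ has depth $1$, $N_3$ has depth $2$ and $N_4$ has
depth $3$.

\begin{theorem}\label{thm:depth}
Let $P$ be a pattern with constant predicates.
\begin{enumerate}
\item[(a)] If $P$ is FILTER-free, and is well designed or has depth at most
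$1$, then $P$ is stable.
\item[(b)] If $P$ is well designed, or has depth at most $1$, or is
FILTER-free of depth at most $2$, then $P$ is stable or $\LE(P)$ is
NP-complete.
\item[(c)] $\LE(N_3)$ is NP-complete and $\LE(N_4)$ is $\Theta_2^p$-complete.
\end{enumerate}
\end{theorem}

Among FILTER-free patterns with constant predicates, two triple patterns thus
always give LOGSPACE, three give at most NP, and four reach the general upper
bound. Filters cannot be allowed in (a). The well-designed pattern
$((?X,a,a)\OPT((?X,b,?Y)\FILTER\neg(?Y=a)))$ gains the answer $\{?X\to a\}$
when the blank node of $\{(a,a,a),(a,b,a),(a,b,B_1)\}$ is retracted.

\subsection{A characterization of the tractable patterns}

Theorem~\ref{thm:depth}(a) has a converse.

\begin{theorem}\label{thm:char}
For a pattern $P$ with constant predicates, the following are equivalent.
\begin{enumerate}
\item[(1)] $P$ is stable.
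\item[(2)] $P$ has the same ground answers over any two equivalent datasets.
\item[(3)] There are finitely many FILTER-free well-designed patterns $W_i$
with constant predicates, and built-in conditions $R_j$, such that for all $D$
and all ground $\mu$ the statement $\mu\in\sem{P}{D}$ is equivalent to a fixed
Boolean combination of the statements $\mu\in\sem{W_i}{D}$ and
$\mu\models R_j$.
\end{enumerate}
If $\mathrm{PTIME}\neq\mathrm{NP}$, they hold if and only if $\LE(P)$ is in
PTIME.
\end{theorem}

Finally, we consider whether the tractable case can be recognized.

\begin{proposition}\label{prop:dec}
Stability is undecidable for patterns with constant predicates. It is
decidable for well-designed patterns, with or without FILTER.
\end{proposition}

\section{Conclusions}\label{sec:con}

For ground answers of patterns with constant predicates, the leanness
assumption of~\cite{PAG06} is either unnecessary or hides an NP-hard or
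coNP-hard problem. It is unnecessary exactly for Boolean combinations of
FILTER-free well-designed patterns and built-in conditions. In every other
case its cost is measured by the alternating chains of the pattern.

Two questions remain open. We do not know for which patterns the advice in
Theorem~\ref{thm:main}(c) can be removed; the reduction does not need a chain
as advice when long chains can be built in polynomial time, as for $N_4$. We
also do not know which degrees of complexity, besides the intermediate one of
Theorem~\ref{thm:ladner}, are added by variable predicates.

\appendix

\section{Proofs and Auxiliary Results}\label{app}

\subsection{Technical lemmas}

For fixed $P$, the value of a dataset is computable in
LOGSPACE~\cite[Theorem~4]{PAG06}. Since $P$ and $\mu$ contain no blank nodes,
renaming the blank nodes of a dataset does not change its value.

\begin{lemma}\label{lem:parity}
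Fix $P$. For an instance $(D,\mu)$, let $q$ be the value of $D$, and let $m$
be the greatest length of an alternating chain that starts at $D$ and has
mapping $\mu$. Then $\lean(D)$ has value $q+m\bmod 2$. Moreover, deciding
whether $m\geq i$, given $D$, $\mu$ and $i$, is in NP.
\end{lemma}

\begin{proof}
Take such a chain $D_0,\dots,D_m$. A lean retract $C$ of $D_m$ is equivalent
to $D$, so it has the value of $\lean(D)$. It also has the value of $D_m$,
since otherwise it would extend the chain. That value is $q+m\bmod2$. For the
second claim, guess a chain with its retractions and compute the values. \qed
\end{proof}

The next lemma is the source of all lower bounds in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:select}
Let $P$ have constant predicates. From a chain $D_0,\dots,D_k$ with its
retractions and graphs $G_1,\dots,G_k$, one can compute in polynomial time a
dataset $E$ with the following property. If $0\leq j\leq k$, and $G_i$ is
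$3$-colorable exactly for $i\leq j$, then $E$ is equivalent to a lean dataset
$C$ with $\sem{P}{C}=\sem{P}{D_j}$.
\end{lemma}

\begin{proof}
Let $\rho_i=r_i\circ\cdots\circ r_1$, with $\rho_0$ the identity. Then
$\rho_i$ retracts $D_0$ to $D_i$. As $r_1,\dots,r_i$ all fix the terms of
$D_i$, we have
\begin{equation}\label{eq:rho}
\rho_j\circ\rho_i=\rho_{\max(i,j)}.
\end{equation}
For a blank node $b$ of $D_0$, let $\ell(b)$ be the least $i$ such that $b$
does not occur in $D_i$, or $k+1$ if $b$ occurs in $D_k$. Let $G_{k+1}$ be the
complete graph on four vertices.

Choose IRIs $c_1,c_2,c_3$ and, for each $b$, IRIs $e_b$ and $p_b$, all
distinct and occurring in neither $P$ nor $D_0$. For each $b$ and each vertex
$v$ of $G_{\ell(b)}$, choose a new blank node $v_b$. Let $H$ contain the
following triples for every $b$:
\begin{align}
&(v_b,e_b,w_b)&&\text{for adjacent vertices $v,w$ of }G_{\ell(b)},
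\label{g1}\\
&(v_b,p_b,b)&&\text{for each vertex $v$ of }G_{\ell(b)},\label{g2}\\
&(c_s,e_b,c_t)&&\text{for distinct }s,t\in\{1,2,3\},\label{g3}\\
&(c_s,p_b,\rho_i(b))&&\text{for }s\in\{1,2,3\}\text{ and }
\ell(b)\leq i\leq k.\label{g4}
\end{align}
Put $E=D_0\cup H$. This dataset does not depend on $j$.

\emph{Step 1: $E$ is equivalent to its subset $D_j\cup H$.}
Let $h$ act as $\rho_j$ on the blank nodes of $D_0$. If $\ell(b)\leq j$, let
$h$ send the nodes $v_b$ to $c_1,c_2,c_3$ according to a $3$-coloring of
$G_{\ell(b)}$. Let $h$ fix all other terms. Then $h(D_0)=D_j$. If $\ell(b)>j$,
then $h$ fixes the triples \eqref{g1} and \eqref{g2} of $b$. If
$\ell(b)\leq j$, it sends them to triples \eqref{g3}, and to triples
\eqref{g4} with $i=j$. It fixes the triples \eqref{g3}, and by \eqref{eq:rho}
it sends triples \eqref{g4} to triples \eqref{g4}. Hence
$h(E)\subseteq D_j\cup H$.

\emph{Step 2: every retract of $D_j\cup H$ contains $D_j$.}
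Let $g$ be a retraction of $D_j\cup H$ and $b$ a blank node of $D_j$. Then
$\ell(b)>j$, so $G_{\ell(b)}$ is not $3$-colorable. The triples with predicate
$e_b$ are those in \eqref{g1} and \eqref{g3}. If $g$ sent all of the former to
the latter, it would define a $3$-coloring. So $g(v_b)=w_b$ for some vertices
$v,w$. The only triple with subject $w_b$ and predicate $p_b$ has object $b$.
Applying $g$ to $(v_b,p_b,b)$ therefore gives $g(b)=b$. Thus $g$ fixes $D_j$.

Let $C$ be a lean retract of $D_j\cup H$. It is equivalent to $E$, and
$D_j\subseteq C\subseteq D_j\cup H$. No triple pattern of $P$ matches a triple
of $H$, so $\sem{P}{C}=\sem{P}{D_j}$. \qed
\end{proof}

The first half of the following proof is the usual mind-change
argument~\cite{KSW87,Bei91}.

\begin{lemma}\label{lem:hard}
Let $P$ have constant predicates. Let $M$ be a polynomial-time machine that on
input $x$ makes $k$ parallel queries to SAT, where $k$ may depend on $x$, and
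outputs a bit $M(x)$. There is a bit $\beta(x)$, computable in polynomial
time, with the following property. From $x$ and an alternating chain of length
$k$ with mapping $\mu$ and initial value $q$, one can compute in polynomial
time a dataset $E$ such that $\lean(E)$ has value $M(x)+\beta(x)+q\bmod2$.
\end{lemma}

\begin{proof}
For $Y\subseteq\{1,\dots,k\}$, let $g(Y)$ be the output of $M$ when exactly
the queries in $Y$ are answered positively. Let $Y^*$ be the set of
satisfiable queries and $\beta(x)=g(\emptyset)$. Let $j$ be the greatest
length of a sequence $\emptyset=Y_0\subset\cdots\subset Y_j\subseteq Y^*$
along which $g$ changes at every step. By maximality,
$M(x)=g(Y^*)=g(Y_j)=\beta(x)+j\bmod2$.

The condition $j\geq i$ is in NP. So for $i=1,\dots,k$ we can compute a graph
$G_i$ that is $3$-colorable if and only if $j\geq i$. Lemma~\ref{lem:select}
gives $E$ such that $\lean(E)$ has the value of $D_j$, which is $q+j\bmod2$.
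\qed
\end{proof}

We will describe patterns by first-order sentences. A sentence is
\emph{bounded} if its atoms are triple patterns and equalities $?X={?Y}$ or
$?X=c$, its connectives are $\wedge$ and $\neg$, and every quantification has
the form $\exists\bar y\,(t\wedge\psi)$, where $t$ is a triple pattern
containing all the variables of the nonempty tuple $\bar y$. Fix an IRI $u$.
The next lemma uses the known simulation of negation by OPT and
$\bound$~\cite{AG08}.

\begin{lemma}\label{lem:fo}
For each bounded sentence $\varphi$ one can compute a pattern $P_\varphi$ such
that $\sem{P_\varphi}{D}=\{\mu_\emptyset\}$ if $(u,u,u)\in D$ and
$D\models\varphi$, and $\sem{P_\varphi}{D}=\emptyset$ otherwise. If $\varphi$
has constant predicates, so does $P_\varphi$.
\end{lemma}

\begin{proof}
Let $A$ be an AND of triple patterns that includes $(u,u,u)$, and let $\psi$
have its free variables in $\var(A)$. We define a pattern $T(A,\psi)$ whose
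answers are the answers of $A$ that satisfy $\psi$. For a triple pattern
$\psi$ take $(A\AND\psi)$, and for an equality take $(A\FILTER\psi)$. For
$\psi_1\wedge\psi_2$ take $(T(A,\psi_1)\AND T(A,\psi_2))$. If the answers of
$Q$ are answers of $A$, then the remaining answers of $A$ are those of
\[
((A\OPT(Q\AND(u,u,?Z)))\FILTER\neg\bound(?Z)),
\]
with $?Z$ new. This handles negation. Finally, rename $\bar y$ apart from
$\var(A)$ and let $?Y$ be one of its variables. Then
$((A\OPT T((A\AND t),\psi))\FILTER\neg\bound(?Y))$ expresses
$\neg\exists\bar y\,(t\wedge\psi)$, and we negate it. Put
$P_\varphi=T((u,u,u),\varphi)$. \qed
\end{proof}

Treat unary and binary relation symbols as IRIs, and let $\mathit{el}$ be a
further IRI. A dataset $D$ encodes a structure $\A(D)$ with universe
$\{x\mid(x,\mathit{el},u)\in D\}$. In it, $U(x)$ holds if $(x,U,u)\in D$, and
$S(x,y)$ holds if $(x,S,y)\in D$. Every first-order statement about $\A(D)$ is
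expressed by a bounded sentence with constant predicates.

We use the standard encoding of computations from the proofs of Trakhtenbrot's
and Fagin's theorems~\cite[Chapter~9]{Lib04}, in the following form. For every
NP set $R$ of pairs of numbers written in unary, there is a sentence
$\theta_R$ over unary and binary symbols, including $<$ and unary symbols $K$
and $M$, such that:
\begin{itemize}
\item in every finite model, $<$ is a strict linear order and
$(|K|,|M|)\in R$;
\item every $(k,n)\in R$ arises from a model of size polynomial in $k+n$,
which can be computed in time polynomial in $k+n$ if $R$ is in PTIME.
\end{itemize}
The elements of such a model index time steps and tape cells, and its binary
relations record an accepting run on the input given by $K$ and $M$.

\subsection{Proof of Theorem~\ref{thm:upper}}

In Lemma~\ref{lem:parity} we have $m\leq\alpha_P(|D|)\leq|D|$. The parallel
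queries ``$m\geq i$'' for $1\leq i\leq\min(k,|D|)$ determine $m$, and hence
the value of $\lean(D)$. Taking $k=|D|$ gives membership in $\Theta_2^p$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

(a) If $P$ is stable, $\lean(D)$ has the same value as $D$.

(b) Suppose that all alternating chains of length $k$ are negative. With $q$
and $m$ as in Lemma~\ref{lem:parity}, we then have $q+m\leq k$ for every
instance. The sets $L_i=\{(D,\mu)\mid q+m\geq i\}$, for $1\leq i\leq k$, are
nested NP sets, and an instance lies in exactly $q+m$ of them. So $\LE(P)$ is
in $\BH_k$.

For hardness, fix a negative chain of length $k$ with mapping $\mu$. Given
nested NP sets $L_1\supseteq\cdots\supseteq L_k$ and a word $x$, compute
graphs $G_i$ that are $3$-colorable if and only if $x\in L_i$. If $x$ lies in
exactly $j$ of the sets, Lemma~\ref{lem:select} produces $E$ such that
$\lean(E)$ has value $j\bmod2$. Thus $x\mapsto(E,\mu)$ is the required
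reduction.

If all alternating chains of length $k$ are positive, exchange the values $0$
and $1$ in this argument.

If both kinds occur, membership in $\PNP[k]$ follows from
Theorem~\ref{thm:upper}. For hardness, fix one chain of each kind, and on
input $x$ apply Lemma~\ref{lem:hard} to the one whose initial value is
$\beta(x)$.

(c) Membership follows from Theorem~\ref{thm:upper}, with $\alpha_P(n)$ as
advice. Now let a machine with advice decide a language using
$k=\alpha_P(p(n))$ parallel queries. Add to its advice an alternating chain of
length $k$ with $|D_0|\leq p(n)$. After giving short names to the terms not in
$P$, the chain has polynomial size. Apply Lemma~\ref{lem:hard}, treating the
advice as part of the input. One query to $\LE(P)$, negated if $\beta(x)+q$ is
odd, decides the language.

Finally, an alternating chain of length $k+1$ contains a negative one of
length $k$. So the hardness argument in (b) applies for every $k$. \qed

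\subsection{Proof of Theorem~\ref{thm:real}}

We use patterns $P_\varphi$ from Lemma~\ref{lem:fo}. A triple without blank
nodes belongs to all datasets of a chain or to none. So in any alternating
chain of positive length the mapping is $\mu_\emptyset$, the triple $(u,u,u)$
is present throughout, and the value is the truth value of $\varphi$. Let $s$
and $t$ be new IRIs.

(a) Let $c(D)$ be the minimum of $k+1$ and the number of terms $y$ with
$(u,t,y)\in D$. A retraction cannot increase $c$, and cannot make it zero if
it was positive. Let $\varphi$ be a bounded sentence saying that
$c(D)\equiv k\pmod2$. Along an alternating chain of positive length, $c$
strictly decreases within $\{1,\dots,k+1\}$. Hence the length is at most $k$,
and a chain of length $k$ starts with $c=k+1$ and is negative. Such a chain
exists: start from $(u,u,u)$ and the triples $(u,t,B_i)$ for $1\leq i\leq
k+1$, and retract the blank nodes to $B_1$ one at a time.

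The sentence $\neg\varphi$ gives the second case. The exclusive or of
$\varphi$ with the atom $(u,s,u)$ gives the third.

(b) Let $R=\{(k,n)\mid k\leq f(n)\}$, and add a new unary symbol $O$ to the
signature of $\theta_R$. Call $x\in K$ \emph{open} if $(x,t,y)\in D$ for some
$y\neq u$. Let $\varphi$ say that $\A(D)\models\theta_R$, that some element of
$K$ is open, and that the least open element is in $O$. Put $P=P_\varphi$.

For the upper bound, suppose that $\A(D)\models\theta_R$ and that $r$ is a
retraction of $D$. Then $r$ maps the universe of $\A(D)$ into itself and
preserves the finite strict linear order $<$. So $r$ fixes the universe
pointwise, and $\A(r(D))=\A(D)$.

Now take an alternating chain of positive length with $|D_0|\leq n$. One of
$D_0$ and $D_1$ satisfies $\varphi$, and from that point on the encoded
structure is constant. It has $|M|\leq n$, so $|K|\leq f(n)$. The set of open
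elements can only shrink, and must shrink at each further change of value.
Hence the length is at most $f(n)+1$.

For the lower bound, take a model of $\theta_R$ of polynomial size with
$K=\{x_1<\cdots<x_k\}$ and $k=f(n)$. Put $O=\{x_k,x_{k-2},\dots\}$ and encode
the model using new IRIs. Add $(u,u,u)$, and the triples $(x_i,t,u)$ and
$(x_i,t,B_i)$ for each $i$. Retract $B_1,\dots,B_k$ to $u$ in this order.
After $j<k$ steps the value is $1$ exactly when $x_{j+1}\in O$, and after $k$
steps it is $0$. This is an alternating chain of length $f(n)$. \qed

\subsection{Proof of Theorem~\ref{thm:ladner}}

For $S\subseteq\mathbb{N}$, let $\textsc{Clique}_S$ be the set of pairs
$(1^n,G)$ such that $n\in S$ and the graph $G$ has a clique of size $n$.

\paragraph{Choosing $S$.}
We apply delayed diagonalization~\cite{Lad75}. Requirement $2i$ says that the
$i$-th clocked polynomial-time machine does not decide $\textsc{Clique}_S$.
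Requirement $2i+1$ says that the $i$-th clocked polynomial-time oracle
machine, with oracle $\textsc{Clique}_S$, does not decide SAT.

Put $s(0)=0$, and let $n\in S$ if and only if $s(n)$ is even. To compute
$s(n+1)$, run $n$ steps of an exhaustive search for an input witnessing
requirement $s(n)$. Give up if the search needs to know whether a number above
$n$ is in $S$. Put $s(n+1)=s(n)+1$ if a witness is found, and $s(n+1)=s(n)$
otherwise. Then $\{1^n\mid n\in S\}$ is in PTIME.

Suppose that $s$ is eventually constant. The corresponding requirement then
fails, since a witness would eventually be found. If the constant is even,
then $S$ is cofinite, so $\textsc{Clique}_S$ is NP-hard and also in PTIME. If
it is odd, then $S$ is finite, so $\textsc{Clique}_S$ is in PTIME and SAT
reduces to it. Both cases contradict the hypothesis. Hence all requirements
hold.

It remains to find $P$ such that $\LE(P)$ and $\textsc{Clique}_S$ reduce to
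each other.

\paragraph{The pattern.}
Let $\theta=\theta_R$ for $R=\{(n,n)\mid n\in S\}$, and let $\omega,o,e$ be
new IRIs. Let $F$ consist of $u,o,e,\mathit{el}$ and the relation symbols of
$\theta$. Call a dataset $C$ \emph{good} if the following hold.
\begin{enumerate}
\item[(i)] $(u,u,u)\in C$, and every predicate in $C$ belongs to $F$.
\item[(ii)] For each subject or object $x$ of $C$, we have $(\omega,p,x)\in C$
for all $p\in F$, and $(x,p,\omega)\in C$ for all $p\in F\setminus\{o\}$.
\item[(iii)] The structure $\A(C)$ with $\omega$ deleted satisfies $\theta$.
Below, $K$ refers to this structure.
\item[(iv)] The subjects other than $\omega$ of triples with predicate $o$ are
exactly the elements of $K$. Each $x\in K$ is the subject of exactly one such
triple $(x,o,v_x)$. The terms $v_x$ are distinct and lie outside
$K\cup\{\omega\}$.
\end{enumerate}
These conditions form a bounded sentence $\varphi$, in which (i) needs a
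variable predicate. Put $P=P_\varphi$. For $\mu=\mu_\emptyset$, $\LE(P)$ asks
whether $\lean(D)$ is good, and all other instances are negative. The role of
$\omega$ is to absorb every blank node that is not held in place by an
$o$-triple.

For a dataset $D$ and a ground term $x\neq\omega$, let
$O_x=\{y\mid(x,o,y)\in D\}$. Call $D$ \emph{tidy} if these sets are pairwise
disjoint and each contains at most one ground term. In that case let $h$ send
each nonempty $O_x$ to one of its members, the ground one if there is one, and
send all other blank nodes to $\omega$. Put $D^*=h(D)$. Up to renaming blank
nodes, it does not depend on the choices.

\begin{lemma}\label{lem:good}
$\lean(D)$ is good if and only if $D$ is tidy, $D^*$ is a good dataset, and
there is a homomorphism $D^*\to D$.
\end{lemma}

\begin{proof}
($\Leftarrow$) The datasets $D$ and $D^*$ are equivalent. Each blank node of
$D^*$ is $v_x$ for a ground $x$, so by (iv) every homomorphism $D^*\to D^*$
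fixes it. Hence $D^*$ is lean.

($\Rightarrow$) Let $r$ retract $D$ to a lean and good $C$. If a blank node of
$C$ were not of the form $v_x$, then by (ii) and (iv) sending it to $\omega$
would map $C$ to a proper subset. So all blank nodes of $C$ have this form,
and by (iv) the elements of $K$ are ground.

It follows that $O_x$ is nonempty exactly for $x\in K$, and that then
$v_x\in O_x$ and $r(O_x)=\{v_x\}$. Therefore $D$ is tidy, and we may assume
that $h$ chooses $v_x$ from $O_x$. Now $h$ agrees with $r$ on ground terms and
on all the sets $O_x$. In particular $h$ fixes $C$, so $C\subseteq D^*$.

For the other inclusion, let $(y,p,z)\in D$. The triple $(h(y),p,h(z))$ arises
from $(r(y),p,r(z))\in C$ by replacing none, one or both of its ends with
$\omega$. By (ii) it is in $C$, except possibly when $p=o$,
$h(y)=r(y)\neq\omega$ and $h(z)\neq r(z)$. In that case $r(y)\in K$, so $y$ is
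in no set $O_x$. As $h(y)\neq\omega$, the term $y$ is ground and differs from
$\omega$. But then $z\in O_y$ and $h(z)=r(z)$, a contradiction. Hence
$D^*=C\subseteq D$. \qed
\end{proof}

\paragraph{The two reductions.}
Given $D$, we check in polynomial time that $D$ is tidy, that $D^*$ is good,
and that the triples of $D^*$ without blank nodes are in $D$. If a check
fails, the instance is negative. Otherwise $D^*$ has $m\leq n$ blank nodes,
where $n=|K|\in S$.

Form a graph whose vertices are the pairs $(b,y)$, with $b$ a blank node of
$D^*$ and $y$ a term of $D$, such that $b\mapsto y$ sends into $D$ all triples
of $D^*$ whose only blank node is $b$. Join $(b,y)$ and $(b',y')$ if
$b\neq b'$ and all triples containing both $b$ and $b'$ are sent into $D$. Add
$n-m$ vertices adjacent to all others. This graph has a clique of size $n$ if
and only if there is a homomorphism $D^*\to D$. So $\LE(P)$ reduces to
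$\textsc{Clique}_S$, and in particular it is in NP.

Conversely, take $(1^n,G)$. We may assume that $n\in S$ and that $G$ has an
edge, as the other instances are decided directly. Encode a model of $\theta$
with $|K|=n$ using new IRIs. Add $(u,u,u)$, the triples $(x,o,v_x)$ for
$x\in K$ with new blank nodes $v_x$, the triples $(v_x,e,v_y)$ for $x\neq y$,
and the triples required by (ii). The result $C_n$ is good.

Obtain $D$ by replacing each $v_x$ with blank nodes $v_{x,a}$, one for each
vertex $a$ of $G$. A triple with one blank node is copied for every $a$. A
triple $(v_x,e,v_y)$ is replaced by the triples $(v_{x,a},e,v_{y,b})$ for
adjacent $a,b$. Then $D$ is tidy, and $D^*$ is $C_n$ up to renaming. A
homomorphism $C_n\to D$ must send each $v_x$ to some $v_{x,a}$, so one exists
exactly when $G$ has a clique of size $n$. By Lemma~\ref{lem:good}, this
reduces $\textsc{Clique}_S$ to $\LE(P)$. \qed

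\subsection{Proof of Theorem~\ref{thm:depth}}

Let $Q^-$ be the pattern obtained from $Q$ by deleting every OPT together with
its right operand. The following lemma is in the spirit of the analysis of
well-designed patterns in~\cite{PAG06,PAG09}.

\begin{lemma}\label{lem:wd}
If $(Q_1\OPT Q_2)$ is a sub-pattern of a well-designed pattern, then
$\sem{Q_1}{D}\smallsetminus\sem{Q_2}{D}=
\sem{Q_1}{D}\smallsetminus\sem{Q_2^-}{D}$ for every $D$.
\end{lemma}

\begin{proof}
We prove two claims by induction on an occurrence $Q$ of a sub-pattern.

First, a variable that appears both inside and outside $Q$ appears in a triple
pattern of $Q^-$. This is immediate for triple patterns and AND. For FILTER
and OPT the variable appears in the left operand, by the restriction on
$\var(R)$ and by well-designedness respectively, and the induction hypothesis
applies.

Second, every answer of $Q$ binds $\var(Q^-)$, and the restrictions of the
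answers of $Q$ to $\var(Q^-)$ are exactly the answers of $Q^-$. For OPT, every
answer extends an answer of the left operand, and every answer of the left
operand extends to an answer. For AND and FILTER, the first claim shows that
compatibility and the built-in condition depend only on the restrictions.

By the first claim, all variables shared by $Q_1$ and $Q_2$ are in
$\var(Q_2^-)$. The second claim then gives the lemma. \qed
\end{proof}

We say that a pattern $Q$ has one of the following properties if the condition
holds for every retraction $r:D\to D'$.
\begin{itemize}
\item $Q$ is \emph{descending} if each $\nu\in\sem{Q}{D}$ with $r\circ\nu=\nu$
is in $\sem{Q}{D'}$.
\item $Q$ is \emph{exact} if it is descending and
$\sem{Q}{D'}\subseteq\sem{Q}{D}$.
\item $Q$ is \emph{folding} if it is exact and $r\circ\nu\in\sem{Q}{D'}$ for
each $\nu\in\sem{Q}{D}$.
\end{itemize}
Triple patterns are folding. The operators AND and UNION preserve each of the
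three properties. For AND, note that composition with $r$ preserves
compatibility, and that $r$ fixes a union of mappings exactly when it fixes
both. The operator FILTER preserves the first two properties.

Suppose now that, over all datasets,
\[
\sem{Q}{D}=(\sem{Q_1}{D}\bowtie\sem{Q_2}{D})\cup
(\sem{Q_1}{D}\smallsetminus\sem{Q_3}{D}).
\]
We have two rules. In both, only the difference needs an argument.
\begin{enumerate}
\item[(I)] \emph{If $Q_1,Q_2$ are descending and $Q_3$ is exact, then $Q$ is
descending.} Let $\nu=r\circ\nu$ be in the difference over $D$. Then
$\nu\in\sem{Q_1}{D'}$, and $\nu$ is compatible with no member of
$\sem{Q_3}{D'}\subseteq\sem{Q_3}{D}$.
\item[(II)] \emph{If $Q_1,Q_2$ are exact and $Q_3$ is folding, then $Q$ is
exact.} By (I), $Q$ is descending. Let $\nu$ be in the difference over $D'$.
Then $\nu\in\sem{Q_1}{D}$ and $r\circ\nu=\nu$. If $\nu'\in\sem{Q_3}{D}$ were
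compatible with $\nu$, so would be $r\circ\nu'\in\sem{Q_3}{D'}$, which is
impossible.
\end{enumerate}

Apply the rules inductively with $Q_3=Q_2$. FILTER-free patterns of depth at
most $0$, $1$ and $2$ are respectively folding, exact and descending.
Arbitrary patterns of depth at most $0$ and $1$ are respectively exact and
descending. For well-designed patterns, Lemma~\ref{lem:wd} lets us take
$Q_3=Q_2^-$, which has depth $0$. So they are descending, and they are exact
if FILTER-free.

A ground mapping is fixed by every retraction. Hence exact patterns are
stable, which proves (a). For a descending pattern, the value never changes
from $1$ to $0$ along a chain. If such a pattern is not stable, then
$\alpha_P^*=1$ and all alternating chains of length $1$ are negative. So (b)
follows from Theorem~\ref{thm:main}(b).

In (c), the claim on $N_3$ follows from (b) and Example~\ref{ex:three}. For
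$N_4$, Example~\ref{ex:four} gives an alternating chain of length $k+1$ in
time polynomial in $k$. Dropping its first or its last dataset gives a chain
of length $k$ with any desired initial value. Lemma~\ref{lem:hard}, with
initial value $\beta(x)$, then reduces any language in $\Theta_2^p$ to
$\LE(N_4)$. Membership is Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:char}}

Equivalent datasets have the same lean retract up to renaming, so (1) implies
(2). By Theorem~\ref{thm:depth}(a), (3) implies (1). The final assertion
follows from Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:gap}. It remains
to derive (3) from (2).

We use the following theorem of Rossman~\cite{Ros08}; see also the account
in~\cite[Section~8]{Ros16}.
\begin{quote}
For every finite relational signature and every $n$ there is an $m$ with this
property. If two finite structures satisfy the same existential-positive
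sentences of quantifier rank at most $m$, then they are retracts of two finite
structures that satisfy the same first-order sentences of quantifier rank at
most $n$.
\end{quote}
Up to equivalence there are finitely many sentences of rank at most $m$.
Consequently, a first-order sentence that is invariant under homomorphic
equivalence of finite structures is equivalent, on finite structures, to a
Boolean combination of conjunctive queries.

\paragraph{Splitting into cases.}
Every answer of $P$ is a union of answers of some of its triple patterns. It
is therefore an answer of one of the finitely many patterns $A$ formed as the
AND of a nonempty set of triple patterns of $P$. Fix such an $A$, and let $F$
be the set of predicates of $P$.

Fix also which equalities hold among the variables of $A$ and the constants of
$P$. Choose a ground mapping $\mu_0$ with domain $\var(A)$ that realizes them,
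using IRIs for the values that are not constants of $P$. Let $c_1,\dots,c_d$
list, without repetition, the constants of $P$ and the values of $\mu_0$. For
any other ground $\mu$ realizing the same equalities, let
$c_1^\mu,\dots,c_d^\mu$ be the corresponding terms. Finally, fix a dataset
$\Gamma$ of triples $(c_i,p,c_j)$ with $p\in F$.

Say that $(D,\mu)$ \emph{belongs to this case} if $\mu\in\sem{A}{D}$, $\mu$
realizes the chosen equalities, and for $p\in F$ we have
$(c_i^\mu,p,c_j^\mu)\in D$ exactly when $(c_i,p,c_j)\in\Gamma$. There are
finitely many cases, and they cover all ground answers of $P$. Belonging to a
case is a Boolean combination of built-in conditions and of membership in the
answers of $A$ and of patterns $(A\AND t)$. So it suffices to prove (3) within
one case.

\paragraph{Passing to relational structures.}
For each $p\in F$, take a binary symbol for triples $(\cdot,p,\cdot)$ and
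unary symbols for triples $(\cdot,p,c_i)$ and $(c_i,p,\cdot)$. Omit the last
one when $c_i$ is a literal. For a finite structure $\B$ in this signature,
regard its elements as distinct blank nodes, and let $\Delta(\B)$ consist of
$\Gamma$ and the triples described by the relations of $\B$.

The semantics of patterns is first-order, so the property
$\mu_0\in\sem{P}{\Delta(\B)}$ is a first-order property of $\B$. A
homomorphism $\B\to\B'$ induces a homomorphism $\Delta(\B)\to\Delta(\B')$. By
(2) and Rossman's theorem, the property is a Boolean combination of
conjunctive queries.

Let $(D,\mu)$ belong to the case. Let $\B$ have as its universe all terms of
$D$ together with all the $c_i^\mu$, and read its relations from $D$, with
$c_i^\mu$ in place of $c_i$. Form a dataset $D^\circ$ from $D$ as follows.
Delete the triples whose predicate is not in $F$. Replace each $c_i^\mu$ by
$c_i$, and every other term by the blank node that stands for it in
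$\Delta(\B)$. This replacement is injective and fixes the constants of $P$,
and the semantics only compares terms for equality. Hence
$\mu\in\sem{P}{D}$ if and only if $\mu_0\in\sem{P}{D^\circ}$.

Moreover, $D^\circ\subseteq\Delta(\B)$, and sending the blank node that stands
for $c_i^\mu$ to $c_i$ maps $\Delta(\B)$ to $D^\circ$. By (2), we conclude
that $\mu\in\sem{P}{D}$ if and only if $\mu_0\in\sem{P}{\Delta(\B)}$.

\paragraph{Returning to patterns.}
Consider one of the conjunctive queries above, and eliminate its equalities
and unused variables. If no atom is left, it is true. Otherwise write its
atoms as triple patterns, with quantified variables outside $\var(A)$, and
with each $c_i$ written as the constant of $P$ or a variable of $A$ that
denotes it. Let $Q$ be the AND of these triple patterns.

The query holds in $\B$ if and only if some answer of $Q$ over $D$ is
compatible with $\mu$. Since $Q$ has a variable outside $\var(A)$, the query
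fails in $\B$ if and only if $\mu\in\sem{(A\OPT Q)}{D}$. The pattern
$(A\OPT Q)$ is FILTER-free and well designed, and has constant predicates.
This proves (3). \qed

\subsection{Proof of Proposition~\ref{prop:dec}}

Given a first-order sentence $\chi$ over binary symbols, let $\varphi$ say
that $\A(D)$ is a nonempty model of $\chi$ and that $(u,t,y)\in D$ for at
least two terms $y$, where $t$ is a new IRI. If $\chi$ has no finite model,
then $P_\varphi$ has no answers and is stable. Otherwise, encode a model using
new IRIs and add $(u,u,u)$, $(u,t,B_1)$ and $(u,t,B_2)$. Retracting $B_2$ to
$B_1$ changes the value. So $P_\varphi$ is stable exactly when $\chi$ has no
finite model, which is undecidable by Trakhtenbrot's theorem~\cite{Lib04}.

Now let $P$ be well designed. Unfold the semantics using Lemma~\ref{lem:wd}.
For each possible domain of $\mu$, this writes $\mu\in\sem{P}{D}$ effectively
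as a Boolean combination of existential formulas in the values of $\mu$.

Suppose that a retraction $r:D\to D'$ changes the value for some ground $\mu$.
Let $W$ contain the constants of $P$, the values of $\mu$, one tuple of
witnesses for each of these formulas that holds in $D$, one for each that
holds in $D'$, and the images of all these terms under $r$. Since
$r\circ r=r$, we have $r(W)\subseteq W$. Restrict $D$ and $D'$ to their
triples over $W$. The second restriction is a retract of the first, and each
existential formula keeps its truth value in both. So if $P$ is not stable,
this is witnessed on a number of terms bounded by a computable function of
$P$, and exhaustive search decides stability. \qed

\end{document}
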